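# A Short Completeness Proof for the Epistemic Logic of Communication Chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kane and Naumov axiomatized knowledge in linear communication chains. This paper gives a short proof of their completeness theorem by showing that every run of the canonical protocol comes from a single maximal consistent set. The proof yields strong completeness. It also shows that, given their other three axioms and their inference rules, either one of their two chain axioms is sufficient.

## 1. INTRODUCTION

This paper is about what can be learned by watching one channel in a line of relays. In Figure 1, channels 1, 2, and 3 carry integers $x_1$, $x_2$, and $x_3$, and each relay alters the number it receives by at most one.

$$\bullet\xrightarrow{\quad x_1\quad}\bullet\xrightarrow{\quad x_2\quad}\bullet\xrightarrow{\quad x_3\quad}\bullet$$

**Figure 1: Noisy Relays.**

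On the run $(5,6,6)$, an observer of channel 1 can tell that $x_3\neq 8$. In symbols, $\Box_1(x_3\neq 8)$ holds on this run. It fails on the run $(7,7,7)$. Other statements hold whatever the run is and whatever rules the relays follow. If $p$ is a proposition about channel 1 and $q$ is one about channel 3, then two such statements are

$$\Box_1 q\to\Box_2 q,\qquad\qquad \Box_2(p\vee q)\to\Box_2p\vee\Box_2q.$$

They are instances of the Gateway and Disjunction axioms of Kane and Naumov [4]. The main theorem of [4] says that these two axioms, added to a version of multi-modal $S_5$, form a sound and complete system for chains.

We give a simpler proof of that theorem. Its difficulty is that a run of the canonical protocol is assembled from pieces that are only required to fit their immediate neighbors. The proof in [4] deals with this inside the truth lemma. It puts the formula under a modality into conjunctive normal form, splits each clause into a left and a right part, and carries these parts along the chain, using one induction on distance and another on the number of disjuncts.

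Our observation is that *the pieces of a run are jointly consistent*. If a segment of two or more pieces were inconsistent, one application of the Gateway axiom would show that it stays inconsistent without its leftmost piece. Since a single piece is consistent, no segment is inconsistent. This is Lemma 5 below. It replaces Lemmas 8, 9, 12, 13, and 14 of [4], as well as both uses of normal forms, and leaves only the textbook canonical model argument [2, Chapter 4]. The new completeness proof never uses the Disjunction axiom, and it uses the Gateway axiom only between adjacent channels and in one direction.

Several ingredients come from earlier work. The canonical protocol is that of [4], up to renaming its values. The splicing of runs in the soundness proof and the transfer of a known formula to the next channel are also from [4, Lemmas 7 and 12]. Lomuscio, van der Meyden, and Ryan [5, Lemma 3.2] match possible worlds with tuples of local states in the setting of hypercube systems. Passing from local to global consistency by deleting an end of an acyclic structure is a familiar idea in database theory [1, 3]. None of the results of these papers is assumed here.

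Naumov and Tao [6] prove completeness for general networks by a more involved construction based on network flows. They also do without a separate Disjunction axiom, but they derive it from a more general Gateway schema. For chains, in the presence of the Self-Awareness axiom, we show that the original schema is already enough.

## 2. SYNTAX AND SEMANTICS

The definitions in this section are those of [4]. Channels are labeled by integers. Channel $k$ has a set $P_k$ of atomic propositions. These sets are pairwise disjoint and may have any cardinality.

DEFINITION 1. *Formulas are built from $\bot$ and atomic propositions using $\to$ and the modalities $\Box_k$, $k\in\mathbb Z$. For $A\subseteq\mathbb Z$, the set $\Phi(A)$ consists of the formulas built by $\to$ from $\bot$, propositions in $P_k$ with $k\in A$, and formulas $\Box_k\psi$ with $k\in A$ and $\psi$ arbitrary.*

The connectives $\neg$, $\wedge$, and $\vee$ are the usual abbreviations, so $\Phi(A)$ is closed under them. The empty conjunction is $\neg\bot$. If $A\subseteq B$, then $\Phi(A)\subseteq\Phi(B)$.

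DEFINITION 2. *A protocol consists of sets of values $V_k$ and local conditions $L_k\subseteq V_{k-1}\times V_k$, for $k\in\mathbb Z$, together with a relation $Tr\subseteq\bigcup_k(V_k\times P_k)$. A run is a function $r$ on $\mathbb Z$ with $r(k)\in V_k$ and $(r(k-1),r(k))\in L_k$ for all $k$.*

DEFINITION 3. *Truth on a run $r$ of a given protocol is defined by:*

1. $r\nVdash\bot$;
2. *for $p\in P_k$, $r\Vdash p$ iff $Tr(r(k),p)$;*
3. *$r\Vdash\varphi\to\psi$ iff $r\nVdash\varphi$ or $r\Vdash\psi$;*
4. *$r\Vdash\Box_k\varphi$ iff $r'\Vdash\varphi$ for all runs $r'$ with $r'(k)=r(k)$.*

A formula is *valid* if it is true on all runs of all protocols.

## 3. AXIOMS

We write $A\le k$ if $a\le k$ for all $a\in A$, and similarly $k\le A$. The *full system*, introduced in [4], has all propositional tautologies, the rules of Modus Ponens and Necessitation (from $\varphi$ infer $\Box_k\varphi$), and five axioms:

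1. Distributivity: $\Box_k(\varphi\to\psi)\to(\Box_k\varphi\to\Box_k\psi)$.
2. Reflexivity: $\Box_k\varphi\to\varphi$.
3. Self-Awareness: $\varphi\to\Box_k\varphi$, for $\varphi\in\Phi(\{k\})$.
4. Gateway: $\Box_k\varphi\to\Box_n\varphi$, for $\varphi\in\Phi(A)$ with $k<n\le A$ or $A\le n<k$.
5. Disjunction: $\Box_k(\varphi\vee\psi)\to\Box_k\varphi\vee\Box_k\psi$, for $\varphi\in\Phi(A)$ and $\psi\in\Phi(B)$ with $A\le k\le B$.

We also name two subsystems. The *Disjunction system* omits axiom 4. The *Step system* omits axiom 5 and keeps only the following case of axiom 4:

$$\text{Step:}\qquad \Box_k\varphi\to\Box_{k+1}\varphi,\quad\text{for }\varphi\in\Phi(\{k+1,\dots,n\})\text{ with }n>k.$$

Unless a system is specified, $\vdash$ denotes provability in any fixed one of the three. As in [4], $\Gamma\vdash\varphi$ means that $\varphi$ follows from $\Gamma$ and the theorems by Modus Ponens alone. A set $\Gamma$ is *consistent* if $\Gamma\nvdash\bot$.

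We take for granted only the following facts of propositional logic.

- *Deduction theorem.* $\Gamma\cup\Delta\vdash\varphi$ iff $\Gamma\vdash\delta\to\varphi$ for some finite conjunction $\delta$ of members of $\Delta$.
- *Maximal consistent sets.* Such a set is closed under $\vdash$ and contains exactly one of $\varphi$ and $\neg\varphi$. It contains $\varphi\to\psi$ iff it omits $\varphi$ or contains $\psi$.
- *Lindenbaum's lemma.* Every consistent set has a maximal consistent extension. Consequently, $\Gamma\vdash\varphi$ iff $\varphi$ belongs to every maximal consistent extension of $\Gamma$.

## 4. EXAMPLES

Of the three derivations below, the first is used for completeness and the second for soundness. The third is only an illustration.

PROPOSITION 1. *If $\sigma\in\Phi(\{k\})$ and $\vdash\sigma\to\psi$, then $\vdash\sigma\to\Box_k\psi$.*

PROOF. Necessitation and Distributivity give $\vdash\Box_k\sigma\to\Box_k\psi$. Self-Awareness gives $\vdash\sigma\to\Box_k\sigma$. □

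PROPOSITION 2. *The Disjunction system proves every instance of the Gateway axiom.*

PROOF. Let $\varphi\in\Phi(A)$ and $k<n\le A$. Reflexivity and Necessitation give $\vdash\Box_n(\neg\Box_k\varphi\vee\varphi)$. Since $\neg\Box_k\varphi\in\Phi(\{k\})$, Disjunction yields $\vdash\Box_n\neg\Box_k\varphi\vee\Box_n\varphi$. By Reflexivity, $\vdash\neg\Box_k\varphi\vee\Box_n\varphi$, as required. When $A\le n<k$, write the disjuncts in the opposite order. □

PROPOSITION 3. *For $p\in P_1$ and $q\in P_3$, the Step system proves $\Box_2(p\vee q)\to\Box_2p\vee\Box_2q$.*

PROOF. Let $\theta$ be $\Box_2(p\vee q)$ and let $\chi$ be $\theta\to q$, so that $\chi\in\Phi(\{2,3\})$. By Reflexivity, $\vdash\neg p\to\chi$. Proposition 1 gives $\vdash\neg p\to\Box_1\chi$, and Step gives $\vdash\neg p\to\Box_2\chi$. Thus $\vdash\neg\Box_2\chi\to p$. By Reflexivity, we also have $\vdash\theta\wedge\Box_2\chi\to q$. Proposition 1 turns these two theorems into

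$$\vdash\neg\Box_2\chi\to\Box_2p\qquad\text{and}\qquad\vdash\theta\wedge\Box_2\chi\to\Box_2q.$$

The claim follows by cases on $\Box_2\chi$. □

## 5. SOUNDNESS

By Definition 3, tautologies, Distributivity, and Reflexivity are valid, and both rules preserve validity. For Self-Awareness and Disjunction we follow [4]. Proposition 2 makes a separate argument for Gateway unnecessary.

LEMMA 1. *Two runs of a protocol that agree on $A$ satisfy the same formulas of $\Phi(A)$.*

PROOF. The truth of $p\in P_k$ or of $\Box_k\psi$ on a run $r$ depends only on $r(k)$. Every member of $\Phi(A)$ is a Boolean combination of such formulas with $k\in A$. □

LEMMA 2 (SELF-AWARENESS). *If $\varphi\in\Phi(\{k\})$ and $r\Vdash\varphi$, then $r\Vdash\Box_k\varphi$.*

PROOF. Apply Lemma 1 with $A=\{k\}$. □

LEMMA 3 (DISJUNCTION). *Let $\varphi\in\Phi(A)$, $\psi\in\Phi(B)$, and $A\le k\le B$. If $r\nVdash\Box_k\varphi$ and $r\nVdash\Box_k\psi$, then $r\nVdash\Box_k(\varphi\vee\psi)$.*

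PROOF. Choose runs $r_1\nVdash\varphi$ and $r_2\nVdash\psi$ that agree with $r$ at $k$. Let $r'$ equal $r_1$ on channels $j\le k$ and $r_2$ on channels $j\ge k$. Any two adjacent channels lie together in one of these ranges, so $r'$ is a run. By Lemma 1, $r'\nVdash\varphi\vee\psi$, while $r'(k)=r(k)$. □

Hence all theorems of the Disjunction system are valid. By Proposition 2, they include all theorems of the full system, and thus all theorems of the Step system. All three systems are therefore sound.

## 6. COMPLETENESS

Theorem 1 of [4] is the case $\Gamma=\varnothing$ of the next theorem, for the full system. The proof uses only axioms 1–3 and Step, which are available in all three systems (by Proposition 2 in the Disjunction system).

THEOREM 1. *If $\Gamma\nvdash\varphi$, then some run of some protocol satisfies every formula in $\Gamma$ and does not satisfy $\varphi$.*

PROOF. The letters $X$ and $Y$ range over maximal consistent sets. Put

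$$r_X(k)=X\cap\Phi(\{k\}).$$

This set is consistent, is closed under finite conjunctions, and contains $\sigma$ or $\neg\sigma$ for each $\sigma\in\Phi(\{k\})$. By the last property and the consistency of $Y$,

$$r_X(k)\subseteq Y\quad\text{iff}\quad r_Y(k)=r_X(k).\tag{1}$$

DEFINITION 4. *In the canonical protocol, $V_k$ is the set of all $r_X(k)$, and $L_k$ is the set of all pairs $(r_X(k-1),r_X(k))$. For $v\in V_k$ and $p\in P_k$, the relation $Tr(v,p)$ holds iff $p\in v$.*

By this definition, each $r_X$ is a run.

LEMMA 4. *For any formula $\psi$, we have $\Box_k\psi\in X$ iff $r_X(k)\vdash\psi$.*

PROOF. This is the usual $S_5$ argument; compare [4, Lemma 10] and [6, Lemma 4]. If $\Box_k\psi\in X$, then $\Box_k\psi\in r_X(k)$, so $r_X(k)\vdash\psi$ by Reflexivity. Conversely, if $r_X(k)\vdash\psi$, then $\vdash\sigma\to\psi$ for some $\sigma\in r_X(k)$. By Proposition 1, $\vdash\sigma\to\Box_k\psi$. Hence $\Box_k\psi\in X$. □

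LEMMA 5. *Every run $r$ of the canonical protocol equals $r_X$ for some $X$.*

PROOF. It suffices to show that $\bigcup_k r(k)$ is consistent, since by (1) any maximal consistent extension $X$ of this union has $r_X=r$.

Suppose that it is not. Derivations are finite, so some segment $r(m)\cup\dots\cup r(n)$ is inconsistent. Take a shortest one. Each value is consistent, so $m<n$. Let

$$S=r(m+1)\cup\dots\cup r(n).$$

By the deduction theorem, $r(m)\vdash\neg\beta$ for some finite conjunction $\beta$ of members of $S$. Note that $\neg\beta\in\Phi(\{m+1,\dots,n\})$.

The local condition $L_{m+1}$ provides a set $Y$ with $r_Y(m)=r(m)$ and $r_Y(m+1)=r(m+1)$. By Lemma 4, $\Box_m\neg\beta\in Y$. By Step, $\Box_{m+1}\neg\beta\in Y$. By Lemma 4 again, $r(m+1)\vdash\neg\beta$. So the shorter segment $S$ proves both $\beta$ and $\neg\beta$, contrary to the choice of $m$ and $n$. □

LEMMA 6. *For every formula $\psi$ and every $X$, we have $r_X\Vdash\psi$ iff $\psi\in X$.*

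PROOF. We use induction on $\psi$. The atomic case is Definition 4. The cases of $\bot$ and $\to$ hold because $X$ is maximal consistent. For the modal case,

$$
\begin{aligned}
r_X\Vdash\Box_k\chi
&\iff r_Y\Vdash\chi\text{ for all }Y\text{ with }r_Y(k)=r_X(k) &&\text{by Lemma 5}\\
&\iff \chi\in Y\text{ for all }Y\supseteq r_X(k) &&\text{by induction and (1)}\\
&\iff r_X(k)\vdash\chi &&\text{by Lindenbaum's lemma}\\
&\iff \Box_k\chi\in X &&\text{by Lemma 4.}\qquad\square
\end{aligned}
$$

Since $\Gamma\nvdash\varphi$, Lindenbaum's lemma gives a set $X\supseteq\Gamma$ with $\varphi\notin X$. By Lemma 6, the run $r_X$ is as the theorem requires. □

COROLLARY 1. *The full system, the Disjunction system, and the Step system each prove exactly the valid formulas. In particular, given axioms 1–3, the tautologies, and the two rules, each of the Gateway and Disjunction schemas is derivable from the other.*

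PROOF. Combine Section 5 with Theorem 1 for $\Gamma=\varnothing$. □

## 7. CONCLUSIONS

### 7.1 Finite and Directed Chains

Kane and Naumov note that their theorem also holds for finite chains and for directed chains. The present proof covers both.

For finite chains, replace $\mathbb Z$ by a nonempty interval $I$ of integers throughout, and impose $L_k$ only when $k-1,k\in I$. No argument changes, because a segment with both ends in $I$ lies in $I$.

For directed chains, protocols must meet the continuity condition: every $v\in V_{k-1}$ has some $u\in V_k$ with $(v,u)\in L_k$. The canonical protocol meets it, since for $v=r_X(k-1)$ one can take $u=r_X(k)$. Theorem 1 and Corollary 1 therefore hold for this class of protocols as well.

### 7.2 Communication Networks

The completeness proof uses the shape of the network only in Lemma 5, where a single neighbor separates the end channel of a segment from all its other channels. A network with cycles need not have such an end channel, so our argument does not replace the construction of [6]. We also make no claim about the problem, posed in [4], of axiomatizing networks when modalities are labeled by sets of channels.

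## 8. REFERENCES

[1] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30(3):479–513, 1983.

[2] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[3] M. H. Graham. On the universal relation. Technical report, University of Toronto, 1979.

[4] J. Kane and P. Naumov. Epistemic logic for communication chains. arXiv:1310.6424, 2013.

[5] A. Lomuscio, R. van der Meyden, and M. Ryan. Knowledge in multi-agent systems: initial configurations and broadcast. arXiv:cs/9909019, 1999.

[6] P. Naumov and J. Tao. Knowledge in communication networks. arXiv:1501.03028, 2015.
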